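\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\Vo}{\overline{V}}
\newcommand{\Vu}{\underline{V}}
\newcommand{\Qo}{\overline{Q}}
\newcommand{\Qu}{\underline{Q}}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of the Duality Gap Bound for\\ Zero-Sum Linear Markov Games Using a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

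\begin{abstract}
Xie, Chen, Wang and Yang (2020) showed that optimistic minimax value iteration with coarse correlated equilibria has total duality gap $\widetilde O(\sqrt{d^3H^3T})$ in zero-sum linear Markov games with dimension $d$, horizon $H$ and $T$ timesteps. We give a short, self-contained proof of their theorem, for the same algorithm and with the same logarithmic factor. The original proof combines a self-normalized concentration inequality, the elliptical potential lemma and the Azuma--Hoeffding inequality. We replace all three by a one-step calculation for a single potential: the exponential of the squared regression error, divided by the determinant of the Gram matrix. What remains is Markov's inequality, a union bound and two deterministic recursions. The same argument proves their online regret bound, and it shows in addition that the sum of the \emph{squared} duality gaps is $\widetilde O(d^3H^4)$.
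\end{abstract}

\section{Introduction}\label{sec:intro}

Zero-sum Markov games \citep{shapley} model two players with opposite goals who act in a shared environment. When the environment is unknown and has many states, a learner has to explore it and also to generalize across states. \citet{xie} did both for games with a linear structure. Their algorithm, Optimistic Minimax Value Iteration (OMNI-VI), builds upper and lower confidence bounds by least squares and plays a Coarse Correlated Equilibrium (CCE) of the resulting pair of matrices. Their main theorem bounds its total duality gap by $\widetilde O(\sqrt{d^3H^3T})$.

The proof of that theorem uses twelve lemmas, and it rests on three separate tools. A self-normalized inequality shows that the exploration bonuses are large enough. The elliptical potential lemma shows that the bonuses met along the observed trajectories have a small sum. The Azuma--Hoeffding inequality, applied to three martingale difference sequences, relates those trajectories to the value functions. Can one elementary estimate do the work of all three?

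We show that it can. The proof is based on the following observations.

\begin{enumerate}
\item \textbf{One Potential for Estimation and Exploration.} Let $\widehat w$ be the ridge estimate of a vector $w$, and let $\Lambda$ be the Gram matrix. With the noise scaled to $[-1,1]$, consider
\[
Z=\frac{\exp\big(\frac12\|\widehat w-w\|_\Lambda^2\big)}{\det\Lambda}.
\]
A new sample with feature $\phi$ multiplies $Z$, on average, by at most $1-\frac14\|\phi\|^2_{\Lambda^{-1}}$. So $Z$ is unlikely to become large, and this bounds the estimation error. But $Z$ also stays above $1/\det\Lambda$, so it has little room to decrease, and this bounds the sum of the expected squared bonuses.

\item \textbf{No Decomposition along Trajectories.} The potential controls \emph{expected} bonuses, which are exactly what the Bellman recursion produces. Hence we never compare value functions with sampled trajectories, and no martingale terms arise in the analysis of the game.

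\item \textbf{No Decomposition of the Regression Error.} We compare each estimate with the Bellman backup of its own target. The bias of ridge regression is then the initial value of the potential. Nothing has to be proved about the linearity or the coefficients of the Q functions of policies.
\end{enumerate}

The proof quotes no result from the bandit or reinforcement learning literature. It keeps the union bound over the $\epsilon$-net that is built into the algorithm.

\subsection{Related Work}

The algorithm and both theorems below are due to \citet{xie}, whose analysis extends that of \citet{jin} for linear Markov decision processes (MDPs). We retain two of their ideas: a CCE transfers optimism from Q functions to value functions, and rounding before computing the CCE keeps the value functions near a fixed finite family.

Later work on games has mainly addressed other models or sharper rates. \citet{chen} treat linear mixture games. \citet{cisneros} and \citet{gonzales} treat general-sum linear games, using the machinery of \citet{jin}. For the present model, \citet{li} obtain the nearly minimax bound $\widetilde O(d\sqrt{H^3K}+d^6H^5)$ over $K$ episodes, with a more elaborate algorithm based on variance weights and an uncertainty envelope. We are not aware of an earlier simplification of the analysis of OMNI-VI itself.

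The potential has close antecedents. The rank-one recursion for the least-squares error appears in \citet{lai} and \citet{dani}. With $\sqrt{\det\Lambda}$ in the denominator, $Z$ is the Gaussian-mixture supermartingale behind the self-normalized bounds of \citet{pena} and \citet{abbasi}. Our observation is that dividing by the full determinant creates a negative drift, and that this drift supplies the whole exploration bound. We accumulate the drift as in the usual proof of the multiplicative Chernoff bound. Working with Bellman residuals follows \citet{cai}. Unrolling bonuses in expectation is also standard; \citet{cisneros}, for example, do so and then return to sampled trajectories through Azuma--Hoeffding.

\section{Background and Preliminaries}\label{sec:setup}

In this section, we fix notation and recall the model of \citet{xie}.

\subsection{Notation}

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The Euclidean, Frobenius and supremum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$, and $\|v\|_A^2:=v^\top Av$. All functions and selection rules are taken to be measurable. Let $s_+:=\max\{s,0\}$, and let $\Pi$ denote clipping to $[-H,H]$. Since $\Pi$ is nondecreasing and $1$-Lipschitz,
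\begin{equation}\label{eq:clip}
\Pi(s)-\Pi(t)\le(s-t)_+ .
\end{equation}

A distribution written in place of an action, or of a pair of actions, denotes an expectation; for example, $M(\sigma):=\E_{(a,b)\sim\sigma}M(a,b)$. The value of the zero-sum matrix game $M$ is $\val M$. A distribution $\sigma$ on pairs of actions, with marginals $\pi$ and $\nu$, is a \emph{CCE} of the matrices $(M_1,M_2)$ if
\begin{equation}\label{eq:cce}
\max_a M_1(a,\nu)\le M_1(\sigma)\qquad\text{and}\qquad \min_b M_2(\pi,b)\ge M_2(\sigma).
\end{equation}

\subsection{Simultaneous-Move Markov Games}

The game has a state space $\mS$, a finite action set $\mA$ for each player, and $H$ steps. At step $h$ and state $x$, the players choose actions $a$ and $b$; we abbreviate $z=(x,a,b)$. The reward is $r_h(z)\in[-1,1]$, and the next state is drawn from $\PP_h(\cdot\mid z)$. The first player maximizes the total reward and the second minimizes it. For bounded $V:\mS\to\R$, put
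\[
\PP_hV(z):=\int V(x')\,\PP_h(\mathrm dx'\mid z)\qquad\text{and}\qquad \B_hV:=r_h+\PP_hV.
\]

\subsubsection{Value Functions}

A policy assigns a distribution on $\mA$ to every step and state. Let $V_h^{\pi,\nu}(x)$ be the expected reward from step $h$ and state $x$ onward under the policies $(\pi,\nu)$. The best-response values are $V_h^{*,\nu}:=\max_\pi V_h^{\pi,\nu}$ and $V_h^{\pi,*}:=\min_\nu V_h^{\pi,\nu}$, and $V_h^*$ is the Nash value. All of these are bounded in absolute value by $H+1-h$, and they satisfy the Bellman equations
\begin{align*}
V_h^{*,\nu}(x)&=\max_a\,(\B_hV_{h+1}^{*,\nu})(x,a,\nu_h(x)), &
V_h^{\pi,\nu}(x)&=(\B_hV_{h+1}^{\pi,\nu})(x,\pi_h(x),\nu_h(x)),\\
V_h^{\pi,*}(x)&=\min_b\,(\B_hV_{h+1}^{\pi,*})(x,\pi_h(x),b), &
V_h^{*}(x)&=\val\,(\B_hV_{h+1}^{*})(x,\cdot,\cdot).
\end{align*}

\subsubsection{Linear Structures}

\begin{assumption}[Linear Game]\label{assu}
There is a known map $\phi$ into the unit ball of $\R^d$ such that, for all $h$ and $z$,
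\[
r_h(z)=\phi(z)^\top\theta_h\qquad\text{and}\qquad\PP_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot).
\]
The unknown vector $\theta_h$ and the unknown vector of signed measures $\mu_h$ satisfy $\|\theta_h\|\le\sqrt d$ and $\|\int V\,\mathrm d\mu_h\|\le\sqrt d\,\|V\|_\infty$ for all bounded $V$.
\end{assumption}

\citet{xie} write the last condition as $\|\mu_h(\mS)\|\le\sqrt d$, which is to be read in the sense of total variation. We have stated it in the form used in the proofs of their Lemmas~3 and~7.

\section{Main Results for the Offline Setting}\label{sec:offline}

In the offline setting, one learner chooses the actions of both players. We recall the objective and the algorithm, and then state the theorem.

\subsection{Setup and Performance Metrics}

There are $K$ episodes and $T=KH$ timesteps. Episode $k$ starts from an arbitrary state $x_1^k$, which may depend on the past, and visits $z_h^k=(x_h^k,a_h^k,b_h^k)$ at step $h$. The learner plays a joint policy $\sigma^k$, whose marginals are $\pi^k$ and $\nu^k$. Its performance is measured by
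\[
\mathrm{Gap}(K):=\sum_{k=1}^K\Big[V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\Big].
\]

\subsection{Algorithm}

Write $\phi_h^k:=\phi(z_h^k)$. The Gram matrix, the uncertainty at $z$, and the ridge estimate for a target $V$ are
\begin{gather*}
\Lambda_h^k:=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad
u_h^k(z):=\|\phi(z)\|_{(\Lambda_h^k)^{-1}},\\
\widehat w_h^k(V):=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_h(z_h^\tau)+V(x_{h+1}^\tau)\big].
\end{gather*}
Let $\beta\ge2$ and $\epsilon:=1/(KH)$. Let $\mQ$ consist of the functions
\[
z\mapsto\Pi\Big(\phi(z)^\top w\pm\beta\,|\phi(z)^\top A\phi(z)|^{1/2}\Big),
\qquad \|w\|\le2H\sqrt{dK},\quad\|A\|_F\le\beta^2\sqrt d.
\]
Two objects are fixed before play begins. The first is an $\epsilon$-net $\mQ_\epsilon\subset\mQ$ in the supremum norm, described in Section~\ref{sec:net}. The second is an arbitrary rule that selects, for all $Q',Q''\in\mQ_\epsilon$ and $x\in\mS$, a CCE $\sigma_{Q',Q''}(x)$ of $(Q'(x,\cdot,\cdot),Q''(x,\cdot,\cdot))$. OMNI-VI is given as Algorithm~\ref{alg}; lines 6--7 are the subroutine called \texttt{FIND\_CCE} by \citet{xie}.

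\begin{algorithm}[ht]
\caption{OMNI-VI, offline \citep{xie}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Observe $x_1^k$, and set $\Vo_{H+1}^k=\Vu_{H+1}^k=0$.
\For{$h=H,\dots,1$}
\State $\Qo_h^k\gets\Pi\big(\phi^\top\widehat w_h^k(\Vo_{h+1}^k)+\beta u_h^k\big)$.
\State $\Qu_h^k\gets\Pi\big(\phi^\top\widehat w_h^k(\Vu_{h+1}^k)-\beta u_h^k\big)$.
\State Choose $Q',Q''\in\mQ_\epsilon$ with $\|Q'-\Qo_h^k\|_\infty\le\epsilon$ and $\|Q''-\Qu_h^k\|_\infty\le\epsilon$.
\State $\sigma_h^k\gets\sigma_{Q',Q''}$.
\State $\Vo_h^k(x)\gets\Qo_h^k(x,\sigma_h^k(x))$ and $\Vu_h^k(x)\gets\Qu_h^k(x,\sigma_h^k(x))$ for all $x$.
\EndFor
\State For $h=1,\dots,H$, play $(a_h^k,b_h^k)\sim\sigma_h^k(x_h^k)$ and observe $r_h(z_h^k)$ and $x_{h+1}^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Technical Considerations for the Net}\label{sec:net}

Line 6 can be carried out because $\Qo_h^k,\Qu_h^k\in\mQ$. Indeed, $\|(\Lambda_h^k)^{-1}\|_F\le\sqrt d$. Moreover, each ridge estimate minimizes $\|w\|^2+\sum_{\tau<k}(y_\tau-w^\top\phi_h^\tau)^2$ for some responses $|y_\tau|\le2H$, so comparison with $w=0$ bounds its norm by $2H\sqrt K$.

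\citet{xie} take $\mQ_\epsilon$ to be a smallest net or a coordinate grid. We allow any net with
\begin{equation}\label{eq:net}
\log|\mQ_\epsilon|\lesssim d^2\log(2dT\beta).
\end{equation}
To check this for a grid, and hence for a smallest net, round the entries of $(w,A)$ toward zero to multiples of $\gamma=\epsilon^2/(4d\beta^2)$. The function changes by at most $\sqrt d\,\gamma+\beta\sqrt{d\gamma}\le\epsilon$. Each of the $d+d^2$ entries is at most $dT\beta^2$ in absolute value, so it takes at most $1+2dT\beta^2/\gamma\le(2dT\beta)^4$ values after rounding.

\subsection{Theoretical Guarantees}

\begin{thm}[Offline; Theorem 1 of \citealp{xie}]\label{thm:offline}
There is an absolute constant $c$ with the following property. Suppose that Assumption~\ref{assu} holds, let $p\in(0,1)$ and $\iota:=\log(2dT/p)$, and run Algorithm~\ref{alg} with $\beta=cdH\sqrt\iota$. Then, with probability at least $1-p$,
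\begin{align}
V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)&\le\Vo_1^k(x_1^k)-\Vu_1^k(x_1^k)+\frac8K\qquad\text{for all }k\le K,\label{eq:main1}\\
\sum_{k=1}^K\Big[\Vo_1^k(x_1^k)-\Vu_1^k(x_1^k)\Big]&\lesssim\sqrt{d^3H^3T\iota^2},\label{eq:main2}\\
\mathrm{Gap}(K)&\lesssim\sqrt{d^3H^3T\iota^2}.\label{eq:main3}
\end{align}
\end{thm}

We prove the theorem in Section~\ref{sec:proof}.

\paragraph{Squared gaps:} Our proof has no Azuma--Hoeffding term of order $\sqrt T$, and as a result it gives more. On the same event, \eqref{eq:main1} and \eqref{eq:squares} below imply
\[
\sum_{k=1}^K\Big[V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\Big]^2\lesssim d^3H^4\iota^2 .
\]
Thus, simultaneously for all $\alpha>0$, the gap exceeds $\alpha$ in at most $O(d^3H^4\iota^2/\alpha^2)$ of the $K$ episodes. Bounds of this type are known for linear bandits \citep{dani} and linear MDPs \citep{he}.

\section{Main Results for the Online Setting}\label{sec:online}

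In the online setting, the learner controls only the first player and observes the opponent's actions. The opponent's policy $\nu^k$ is arbitrary and may depend on the past. The online version of OMNI-VI sets $V_{H+1}^k=0$ and, for $h=H,\dots,1$,
\[
Q_h^k:=\Pi\big(\phi^\top\widehat w_h^k(V_{h+1}^k)+\beta u_h^k\big),\qquad V_h^k(x):=\val Q_h^k(x,\cdot,\cdot).
\]
Its policy $\pi_h^k(x)$ is a maximin strategy of $Q_h^k(x,\cdot,\cdot)$.

\begin{thm}[Online; Theorem 2 of \citealp{xie}]\label{thm:online}
With the assumption and parameters of Theorem~\ref{thm:offline}, and against any opponent, the online algorithm satisfies, with probability at least $1-p$,
\[
\sum_{k=1}^K\Big[V_1^*(x_1^k)-V_1^{\pi^k,\nu^k}(x_1^k)\Big]\lesssim\sqrt{d^3H^3T\iota^2}.
\]
\end{thm}

The proof is in Appendix~\ref{sec:proof_online}. Both theorems cover turn-based games, in which the features at each state depend on only one of the two actions.

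\section{Proof of Theorem~\ref{thm:offline}}\label{sec:proof}

The proof has four steps, of which the last two are deterministic.
\begin{enumerate}[label=\roman*]
\item \textbf{The potential:} We prove one exponential moment inequality (Section~\ref{sec:potential}).
\item \textbf{The good event:} Markov's inequality turns it into bounds on the regression errors and on the expected bonuses (Section~\ref{sec:event}).
\item \textbf{Confidence bounds:} The CCE property shows that $\Vo$ and $\Vu$ enclose the best-response values, up to rounding (Section~\ref{sec:ucb}).
\item \textbf{Final bound:} The expected bonuses bound $\Vo-\Vu$ (Section~\ref{sec:final}).
\end{enumerate}

\subsection{The Potential}\label{sec:potential}

\begin{lem}[Potential]\label{lem:potential}
Let $(\mF_k)_{k\ge1}$ be a filtration. Let $\phi_k\in\R^d$ and $\eta_k\in\R$ be $\mF_{k+1}$-measurable, with $\|\phi_k\|\le1$, $|\eta_k|\le1$ and $\E[\eta_k\mid\mF_k,\phi_k]=0$. For a fixed $Y_1\in\R^d$, define
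\[
Y_k:=Y_1+\sum_{\tau<k}\eta_\tau\phi_\tau,\qquad
\Lambda_k:=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top,\qquad
m_k:=\E\Big[\|\phi_k\|^2_{\Lambda_k^{-1}}\Bigm|\mF_k\Big].
\]
Then, for every $k$,
\[
\E\exp\Big(\tfrac12\|Y_k\|^2_{\Lambda_k^{-1}}+\tfrac14\sum_{\tau<k}m_\tau\Big)\le k^d\exp\big(\tfrac12\|Y_1\|^2\big).
\]
\end{lem}

\begin{proof}
Let $Z_k:=\exp\big(\frac12\|Y_k\|^2_{\Lambda_k^{-1}}\big)/\det\Lambda_k$. Fix $k$, and put
\[
q:=\phi_k^\top\Lambda_k^{-1}\phi_k\in[0,1],\qquad s:=\phi_k^\top\Lambda_k^{-1}Y_k,\qquad t:=1/(1+q).
\]
The rank-one update formulas read $\det\Lambda_{k+1}=(1+q)\det\Lambda_k$ and $\Lambda_{k+1}^{-1}=\Lambda_k^{-1}-t\Lambda_k^{-1}\phi_k\phi_k^\top\Lambda_k^{-1}$. Since $tq=1-t$, the second formula gives
\[
\|Y_{k+1}\|^2_{\Lambda_{k+1}^{-1}}-\|Y_k\|^2_{\Lambda_k^{-1}}
=2s\eta_k+q\eta_k^2-t(s+q\eta_k)^2
=(1-t)\eta_k^2+2ts\eta_k-ts^2 .
\]
Using $\eta_k^2\le1$ and $e^{1-t}\le1/t$, we obtain
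\[
Z_{k+1}/Z_k\le t\,e^{(1-t)/2}\,e^{ts\eta_k-ts^2/2}\le\sqrt t\;e^{ts\eta_k-ts^2/2}.
\]
Given $\mF_k$ and $\phi_k$, the variable $\eta_k$ is centered and lies in $[-1,1]$. By convexity, the conditional mean of $e^{ts\eta_k}$ is at most $\cosh(ts)\le e^{t^2s^2/2}\le e^{ts^2/2}$. Also $\sqrt t=(1+q)^{-1/2}\le1-q/4$, because the left side is convex in $q$ and the inequality holds at $q=0$ and $q=1$. Therefore
\[
\E[Z_{k+1}\mid\mF_k]\le(1-m_k/4)\,Z_k\le e^{-m_k/4}Z_k .
\]
By induction, $\E\big[Z_k\exp(\frac14\sum_{\tau<k}m_\tau)\big]\le Z_1$. The lemma follows because $\Lambda_k\preceq kI$, so that $\det\Lambda_k\le k^d$.
\end{proof}

\subsection{The Good Event}\label{sec:event}

Let $\mF_k$ record everything up to the start of episode $k$, including $x_1^k$ and the policies about to be played. Let $\rho_h^k$ be the law of the step-$h$ triple $(x,a,b)$ when these policies are run from $x_1^k$. It is the conditional law of $z_h^k$ given $\mF_k$. Put
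\[
m_h^k:=\int(u_h^k)^2\,\mathrm d\rho_h^k .
\]
The next lemma holds however the policies are chosen.

\begin{lem}[Good Event]\label{lem:event}
Let $\mV$ be a fixed finite family of functions $\mS\to[-H,H]$ with $\log|\mV|\lesssim d^2\log(2dT\beta)$, where $\beta=cdH\sqrt\iota$. If $c\ge3$ is a large enough absolute constant, then with probability at least $1-p$ both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\big|\phi(z)^\top\widehat w_h^k(V)-\B_hV(z)\big|\le\beta u_h^k(z)$ for all $k,h,z$ and all $V$ within $\epsilon$ of $\mV$ in the supremum norm.
\item $\sum_{k=1}^Km_h^k\le12d\iota$ for all $h$.
\end{enumerate}
\end{lem}

\begin{proof}
By Assumption~\ref{assu}, $\B_hV=\phi^\top w_h(V)$ with $w_h(V):=\theta_h+\int V\,\mathrm d\mu_h$. Hence
\begin{equation}\label{eq:Y}
Y_h^k(V):=\Lambda_h^k\big(\widehat w_h^k(V)-w_h(V)\big)
=-w_h(V)+\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-\PP_hV(z_h^\tau)\big].
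\end{equation}
Fix $h$ and a function $V$ with $\|V\|_\infty\le H$. Then $\|w_h(V)\|\le2H\sqrt d$. The $\tau$-th bracket in \eqref{eq:Y} is bounded by $2H$, and it is centered given $\mF_\tau$ and $z_h^\tau$. Applying Lemma~\ref{lem:potential} to $Y_h^k(V)/(2H)$ gives
\begin{equation}\label{eq:moment}
\E\exp\Big(\frac1{8H^2}\|Y_h^k(V)\|^2_{(\Lambda_h^k)^{-1}}+\frac14\sum_{\tau<k}m_h^\tau\Big)\le k^de^{d/2}\le(2k)^d,\qquad k\le K+1 .
\end{equation}
Both terms in the exponent are nonnegative, so either one may be dropped.

For (b), keep the second term, with $V=0$ and $k=K+1$. By Markov's inequality and a union bound over $h$, with probability at least $1-p/2$,
\[
\sum_{k=1}^Km_h^k\le4\log\frac{2H(2K+2)^d}{p}\le4(\iota+2d\iota)\le12d\iota\qquad\text{for all }h.
\]

For (a), keep the first term. By Markov's inequality and a union bound, with probability at least $1-p/2$, all $k\le K$, $h\le H$ and $V\in\mV$ satisfy
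\[
\|Y_h^k(V)\|^2_{(\Lambda_h^k)^{-1}}\le8H^2\log\frac{2T|\mV|(2K)^d}{p}\lesssim d^2H^2\iota\log c .
\]
The last step uses $2dT\beta\le ce^{3\iota}$ and $\iota\ge\log2$, and its implicit constant does not depend on $c$. By \eqref{eq:Y}, changing $V$ by at most $\epsilon$ moves $Y_h^k(V)$ by at most $(\sqrt d+2K)\epsilon\le\sqrt d+2$ in the Euclidean norm, which dominates the $(\Lambda_h^k)^{-1}$-norm. So for every $V$ within $\epsilon$ of $\mV$,
\[
\|Y_h^k(V)\|_{(\Lambda_h^k)^{-1}}\le CdH\sqrt{\iota\log c}\le\beta,
\]
where $C$ does not depend on $c$ and we choose $c$ with $c\ge C\sqrt{\log c}$. The left side of (a) equals $|\phi(z)^\top(\Lambda_h^k)^{-1}Y_h^k(V)|$, so (a) follows by Cauchy--Schwarz.
\end{proof}

\subsection{Upper and Lower Confidence Bounds}\label{sec:ucb}

Let $\mV$ consist of the functions $x\mapsto Q(x,\sigma_{Q',Q''}(x))$ with $Q,Q',Q''\in\mQ_\epsilon$. Since $|\mV|\le|\mQ_\epsilon|^3$, Lemma~\ref{lem:event} applies by \eqref{eq:net}, and we work on its event from now on. By lines 6--8 of Algorithm~\ref{alg}, the functions $\Vo_h^k$ and $\Vu_h^k$ are within $\epsilon$ of $\mV$ for $h\le H$. The same holds for $h=H+1$, because $0\in\mQ$.

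Fix an episode and drop the superscript $k$. Part (a) gives
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\Pi(\B_h\Vo_{h+1})&\le\Qo_h\le\Pi(\B_h\Vo_{h+1}+2\beta u_h),\\
\Pi(\B_h\Vu_{h+1}-2\beta u_h)&\le\Qu_h\le\Pi(\B_h\Vu_{h+1}).
\end{aligned}
\end{equation}
Put $e_h:=2(H+1-h)\epsilon$. We claim that
\[
V_h^{*,\nu}\le\Vo_h+e_h\qquad\text{and}\qquad V_h^{\pi,*}\ge\Vu_h-e_h .
\]
This is trivial at step $H+1$; suppose that it holds at step $h+1$. Clipping does not change $\B_hV_{h+1}^{*,\nu}$ or $\B_hV_{h+1}^{\pi,*}$. Hence \eqref{eq:clip} and \eqref{eq:sandwich} give $\B_hV_{h+1}^{*,\nu}\le\Qo_h+e_{h+1}$ and $\B_hV_{h+1}^{\pi,*}\ge\Qu_h-e_{h+1}$. Now $\sigma_h(x)$ satisfies \eqref{eq:cce} for matrices within $\epsilon$ of $\Qo_h(x,\cdot,\cdot)$ and $\Qu_h(x,\cdot,\cdot)$, so
\begin{align*}
V_h^{*,\nu}(x)&\le\max_a\Qo_h(x,a,\nu_h(x))+e_{h+1}\le\Qo_h(x,\sigma_h(x))+2\epsilon+e_{h+1}=\Vo_h(x)+e_h,\\
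V_h^{\pi,*}(x)&\ge\min_b\Qu_h(x,\pi_h(x),b)-e_{h+1}\ge\Qu_h(x,\sigma_h(x))-2\epsilon-e_{h+1}=\Vu_h(x)-e_h .
\end{align*}
This proves the claim. Since $2e_1=4/K$, inequality \eqref{eq:main1} follows.

\subsection{Establishing the Duality Gap Bound}\label{sec:final}

Let $D_h^k:=(\Vo_h^k-\Vu_h^k)_+$. By \eqref{eq:clip} and \eqref{eq:sandwich}, $\Qo_h^k-\Qu_h^k\le4\beta u_h^k+\PP_hD_{h+1}^k$, and the right side is nonnegative. Averaging over $\sigma_h^k(x)$ gives, for every $x$,
\begin{equation}\label{eq:recursion}
D_h^k(x)\le\big(4\beta u_h^k+\PP_hD_{h+1}^k\big)(x,\sigma_h^k(x)),\qquad D_{H+1}^k=0 .
\end{equation}
Iterating this inequality between functions, and then applying Jensen's inequality, we get
\[
D_1^k(x_1^k)\le4\beta\sum_{h=1}^H\int u_h^k\,\mathrm d\rho_h^k\le4\beta\sum_{h=1}^H\sqrt{m_h^k}.
\]
By Cauchy--Schwarz and part (b) of Lemma~\ref{lem:event},
\begin{equation}\label{eq:squares}
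\sum_{k=1}^KD_1^k(x_1^k)^2\le16\beta^2H\sum_{h=1}^H\sum_{k=1}^Km_h^k\le192\,\beta^2H^2d\iota=192\,c^2d^3H^4\iota^2 .
\end{equation}
A last application of Cauchy--Schwarz, with $T=KH$, yields
\begin{equation}\label{eq:sum}
\sum_{k=1}^KD_1^k(x_1^k)\le14c\sqrt{d^3H^3T\iota^2}.
\end{equation}
This proves \eqref{eq:main2}. Summing \eqref{eq:main1} over $k$ then gives \eqref{eq:main3}, which completes the proof of Theorem~\ref{thm:offline}.\qed

\section{Conclusion}

The guarantees of \citet{xie} follow from the drift of one potential, which controls the regression error and the expected bonuses together. The resulting proof is self-contained, and it also bounds the sum of the squared duality gaps.

Our argument does not improve the dependence of the total gap on $d$ and $H$, and it does not settle the question of \citet{xie} whether the offline algorithm can do without its $\epsilon$-net. It would be interesting to know whether a variance-weighted form of Lemma~\ref{lem:potential} can shorten nearly minimax analyses such as that of \citet{li}.

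\appendix

\section{Proof of Theorem~\ref{thm:online}}\label{sec:proof_online}

Apply Lemma~\ref{lem:event} to the family $\mV$ of functions $x\mapsto\val Q(x,\cdot,\cdot)$ with $Q\in\mQ_\epsilon$. As in Section~\ref{sec:net}, the class $\mQ$ contains $0$ and every $Q_h^k$. Since $\val$ is $1$-Lipschitz in the supremum norm, every $V_h^k$ is within $\epsilon$ of $\mV$. On the event of the lemma we therefore have
\[
\Pi(\B_hV_{h+1}^k)\le Q_h^k\le\Pi(\B_hV_{h+1}^k+2\beta u_h^k).
\]
If $V_{h+1}^k\ge V_{h+1}^*$, the left inequality gives $Q_h^k\ge\B_hV_{h+1}^*$, and so $V_h^k\ge V_h^*$ by monotonicity of $\val$. By induction, $V_1^k\ge V_1^*$.

Now put $D_h^k:=(V_h^k-V_h^{\pi^k,\nu^k})_+$, so that the regret in episode $k$ is at most $D_1^k(x_1^k)$. The joint policy played is $\sigma_h^k(x):=\pi_h^k(x)\times\nu_h^k(x)$. Because $\pi_h^k(x)$ is a maximin strategy, $V_h^k(x)\le Q_h^k(x,\sigma_h^k(x))$. The right inequality above and \eqref{eq:clip} give
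\[
Q_h^k-\B_hV_{h+1}^{\pi^k,\nu^k}\le2\beta u_h^k+\PP_hD_{h+1}^k .
\]
Averaging over $\sigma_h^k(x)$ shows that $D_h^k$ satisfies \eqref{eq:recursion}. The bound \eqref{eq:sum} was derived from \eqref{eq:recursion} and Lemma~\ref{lem:event}(b) alone, so it holds here as well.\qed

\end{document}
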